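# Stochastic Covering and Breadth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the parameter that governs the adaptivity gap in stochastic covering. Items have independent random sizes, each item can be used once, and items are selected until their total size meets a monotone goal. The cost is any monotone subadditive function of the selected set. The *breadth* $\kappa$ is the largest number of sizes none of which is dominated by the sum of the others.

For every class of nonnegative vector sizes closed under addition, we show that the worst-case adaptivity gap is $\Theta(\kappa)$, regardless of the number of constraints. The same holds for each individual monotone property of subsets of a finite set. For an arbitrary monotone goal in a commutative monoid, the worst-case gap with $n>\kappa$ items lies between $(\kappa+1)/2$ and $O(\kappa\log^2 n)$. Each upper bound is attained by one random ordering that serves all goals compatible with the domination order. The main step is that, for vector sizes, $O(\kappa)$ simulated runs of any adaptive policy together dominate its real run with probability $3/4$. For additive costs, and sizes that are $d$-dimensional vectors or $d\times d$ positive semidefinite matrices, we find an $O(d)$-approximate ordering in polynomial time from samples.

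## 1 Introduction

In a stochastic covering problem we pay for items one at a time, and we learn the size of an item only after paying for it. An *adaptive* policy may use what it has learned to choose the next item. A *non-adaptive* policy follows a list fixed in advance. The ratio between their optimal expected costs is the *adaptivity gap*.

Goemans and Vondrák [10] introduced this model to test whether the gap is tied to the approximability of the deterministic problem, as it appeared to be for packing. With unlimited copies of each item and $d$ constraints, both quantities are $\Theta(\log d)$. Without copies, a simple example breaks the pattern. A free item covers all of a $d$-element set except one random element, and each element has its own singleton of unit cost. The gap is then about $d/2$. This left open what does determine the gap.

We show that their example is essentially the only obstruction. The adaptivity gap is given by the largest version of the example that the problem contains. This holds up to a constant factor for vectors and sets, and up to $O(\log^2 n)$ in general.

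### 1.1 Definitions

All sets and functions below are assumed measurable.

**Definition 1 (Stochastic Covering).** *Let $(M,+)$ be a commutative monoid. A goal is a nonempty set $K\subseteq M$ with $K+M\subseteq K$ and $0\notin K$. Items $1,\dots,n$ have independent random sizes $X_i\in M$, and $X(S)=\sum_{i\in S}X_i$. A set $S$ is feasible if $X(S)\in K$. We require $[n]$ to be feasible with probability 1. The cost $c:2^{[n]}\to\mathbb R_+$ is monotone and subadditive, with $c(\emptyset)=0$.*

The model of [10] has $M=\mathbb R_+^d$, $K=\{x\ge\mathbf 1\}$ and additive costs. Subadditive costs also include set-up charges and the length of a shortest rooted tour through the selected items.

**Definition 2 (Policies).** *A policy selects distinct items one by one, using the sizes seen so far and its own coins, and stops with a set $A$. $ADAPT$ is the infimum of $\mathbf E[c(A)]$ over policies for which $A$ is almost surely feasible. The cost of an ordering is the cost of its shortest feasible prefix. $NONADAPT$ is the least expected cost of an ordering, and the adaptivity gap is $NONADAPT/ADAPT$.*

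**Definition 3 (Breadth).** *An order on $M$ is a reflexive, transitive relation $\preceq$ such that $0\preceq x$ for all $x$, and $x\preceq y$ implies $x+z\preceq y+z$. A goal respects the order if it is upward closed. Elements $u_1,\dots,u_k$ are irredundant if $u_i\not\preceq\sum_{l\ne i}u_l$ for every $i$. The breadth $\kappa$ is the largest such $k$.*

We assume $1\le\kappa<\infty$. Every goal $K$ respects an order of its own: put $x\preceq_K y$ if, for all $z$, $z+x\in K$ implies $z+y\in K$. We write $\kappa(K)$ for the breadth of this order.

**Definition 4 (Vector classes).** *A vector class consists of a finite or countable set $J$, a set $M\subseteq\mathbb R_+^J$ that contains $0$ and is closed under addition, and caps $b_j\in(0,\infty]$. Its order is*
$$x\preceq y\iff \min\{x(j),b_j\}\le\min\{y(j),b_j\}\quad\text{for all }j\in J.$$
*The class is uncapped if all $b_j=\infty$. A demand goal is a goal $\{x\in M: x\ge a\}$ with $a\le b$.*

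### 1.2 Our results

The upper bounds in the first three results hold for every cost in Definition 1. The lower bounds use additive costs.

- **Vector classes** (Theorem 1). The worst-case gap of a class is between $\kappa/16$ and $1600\kappa$. The lower bound uses a demand goal. The upper bound is attained by one random ordering for all goals that respect the order, convex or not.
- **Set properties** (Corollary 2). Suppose sizes are subsets of a finite set, added by union. Then each goal $K$ has worst-case gap $\Theta(\kappa(K))$. Here $\kappa(K)$ is the order of the largest identity submatrix in the incidence matrix of the minimal cuts of $K$.
- **Arbitrary goals** (Theorem 2). Each goal $K$ in any commutative monoid has worst-case gap between $(\kappa(K)+1)/2$ and $O(\kappa(K)\log^2n)$ on instances with at most $n$ items, where $n>\kappa(K)$.
- **Algorithms** (Theorem 3). For additive costs and uncapped classes, we construct a goal-independent ordering efficiently, given samples and a suitable score function. This gives an $O(d)$-approximation for vectors in $\mathbb R_+^d$ and for $d\times d$ positive semidefinite matrices.

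The breadth is often far below the number of constraints. The gap is $\Theta(d)$ for semidefinite covering, which has infinitely many linear constraints. It is $\Theta(p)$ for cut requirements in a $p$-vertex network with random capacities, and $\Theta(\log t)$ for goals that depend on the $t$ largest values collected. In the basic case $M=\mathbb R_+^d$ the gap is $\Theta(d)$. This is the bound conjectured in [10] for Set Cover, and here it holds for general Stochastic Covering.

### 1.3 Previous work

**Set Cover and submodular cover.** For additive costs, the gap of Stochastic Set Cover was placed between $\Omega(d)$ and $O(d^2)$ in [10]. For an integer submodular function with maximum $Q$, Agarwal, Assadi and Khanna [1] proved a bound linear in $Q$ up to logarithmic factors. Ghuge, Gupta and Nagarajan [8] improved it to $O(Q\log Q)$. For general covering constraints, $Q$ depends on the magnitude of the input numbers.

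**Numerical sizes.** Jiang, Li, Liu and Singla [12] proved a constant gap for one constraint with routing costs, improving on [6]. The closest precedent is [9]. For one coordinate and additive costs, it finds a set that dominates any budgeted policy with probability $1-\epsilon$, and an ordering that works for all thresholds. For explainable evaluation of $d$ halfspaces, its ratio is $O(d^2\log d)$.

**Techniques.** Buying solutions for sampled scenarios goes back at least to boosted sampling [11], and is used for covering in [1]. Following a policy on fictitious data is a standard tool in stochastic probing [3]. Inequality (1) below is a form of the sampling lemma [7]. The doubling in Lemma 2 follows [6, 9, 12], the minimax step parallels stable lotteries [13], and Lemma 5 is a standard kind of decoupling inequality [5]. Our truncated sizes combine those of [10] with the sensitivities of Langberg and Schulman [14]. The term "breadth" comes from lattice theory. Its Boolean case, non-redundancy, also governs sparsification [4].

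## 2 Breadth and rehearsals

We begin with the example of [10], stated for an arbitrary goal.

**Lemma 1.** *Every goal $K$ has an instance with $\kappa(K)+1$ items, additive costs and adaptivity gap at least $(\kappa(K)+1)/2$.*

*Proof.* Let $u_1,\dots,u_k$ be irredundant for $\preceq_K$. For each $i$ there is $z_i$ with $z_i+u_i\in K$ and $z_i+\sum_{l\ne i}u_l\notin K$. Take a free item of size $z_I$, with $I$ uniform in $[k]$, and unit-cost items of sizes $u_1,\dots,u_k$. An adaptive policy pays 1. Every feasible set contains item $I$, so any ordering pays at least $(k+1)/2$ in expectation. ∎

For the upper bounds, fix an order of breadth $\kappa$. In any finite family, the members not dominated by the sum of the others are irredundant, so there are at most $\kappa$ of them. Hence, for exchangeable random elements $v_0,\dots,v_k$,
$$\Pr[v_0\not\preceq v_1+\dots+v_k]\le\frac{\kappa}{k+1}.\tag{1}$$

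Let $N\subseteq[n]$, and let $S\subseteq N$ be a random set chosen with its own independent coins. We say that $S$ *dominates budget $B$ on $N$* if
$$\Pr[X(A)\not\preceq X(S)]\le 1/4$$
for every policy that uses only items of $N$ and always has $c(A)\le B$. Both sums use the same sizes, and $A$ may overlap $S$.

**Lemma 2.** *Let $\beta\ge1$. Suppose that for all $N$ and $B>0$, some $S$ with $\mathbf E[c(S)]\le\beta B$ dominates budget $B$ on $N$. Then one random ordering has expected cost at most $8\beta\cdot ADAPT$ for every goal that respects the order.*

*Proof.* Scale the costs so that the least positive cost of a single item is 1. Let batch $-1$ consist of the items of cost zero. For $\ell=0,1,\dots$, let batch $\ell$ dominate budget $2^\ell$ on the remaining items. Once $2^\ell\ge c([n])$, take all remaining items instead. List the batches in order.

Fix a goal and a feasible policy with random cost $C$. Let $q_\ell$ be the probability that the batches up to $\ell$ are together infeasible. Then $q_{-1}\le\Pr[C>1/2]$.

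For $\ell\ge0$, condition on the earlier batches and their sizes. Run the policy, supplying the known sizes when it asks for them, and stop it just before its cost would exceed $2^\ell$. This defines a policy of budget $2^\ell$ on the remaining items. If $C\le2^\ell$ and batch $\ell$ dominates what this policy collects, the goal is met. Therefore
$$q_\ell\le q_{\ell-1}/4+\Pr[C>2^\ell].$$

Put $U=\sum_{\ell\ge-1}2^\ell q_\ell$, a finite sum. Since $\sum_\ell2^\ell\Pr[C>2^\ell]\le2\mathbf E[C]$, we get $U\le U/2+2\mathbf E[C]$. By subadditivity, the ordering has expected cost at most
$$\sum_{\ell\ge0}\beta2^\ell q_{\ell-1}=2\beta U\le8\beta\,\mathbf E[C].\qquad∎$$

A *rehearsal* of a policy is a run with fresh coins on a fresh, fictitious copy of all the sizes. We also use the word for the set of items that this run selects.

**Lemma 3.** *Suppose that for every policy, the union $S$ of $m$ independent rehearsals satisfies $\Pr[X(A)\not\preceq X(S)]\le1/4$. Then Lemma 2 applies with $\beta=m$.*

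*Proof.* Let $\mathcal S=\{S\subseteq N:c(S)\le mB\}$. Each policy of budget $B$ on $N$ has a vector of failure probabilities indexed by $\mathcal S$. These vectors form a convex set, because policies can be mixed. A union of $m$ rehearsals lies in $\mathcal S$, so the convex set misses $(1/4,\infty)^{\mathcal S}$. A separating hyperplane has a nonnegative normal. Normalizing it gives a distribution on $\mathcal S$ that fails with probability at most $1/4$ against every such policy. ∎

Costs and goals now play no further role. Two difficulties remain. The policy may use up the very items with which $S$ was meant to outweigh it, and its choices depend on the sizes. The next two lemmas deal with these in turn. From now on, $X'$ is a copy of $X$ independent of everything else.

**Lemma 4.** *(a) If $S$ is independent of the sizes and of the policy's coins, then*
$$\Pr[X(A)\not\preceq X(S)]\le\Pr[X(A\setminus S)\not\preceq X'(S\setminus A)].$$
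*(b) Let $H$ be a union of $k$ rehearsals, $G$ a union of any fixed number of further rehearsals, and $S=H\cup G$. Then*
$$\Pr[X(A)\not\preceq X(S)]\le\frac{\kappa}{k+1}+\Pr[X(A\setminus S)\not\preceq X'(G\setminus H)].$$

*Proof.* (a) Given the run, the sizes outside $A$ still have their original product distribution. We may therefore replace them by $X'$. The two sums then share the term $X(A\cap S)$, so it suffices that $X(A\setminus S)\preceq X'(S\setminus A)$.

(b) Condition on $G$ and $X'$. Put $A_0=A$, and let $A_1,\dots,A_k$ be the rehearsals forming $H$. These sets are independent and identically distributed. Let $P_t$ consist of the items of $G$ that lie in $A_t$ and in none of the other $k$ sets. Let $Z$ consist of the items of $G$ that lie in none of the $k+1$ sets. Then
$$G\setminus H=Z\cup P_0,\qquad S\setminus A\supseteq Z\cup P_1\cup\dots\cup P_k,$$
and the unions are disjoint. Applying (1) to the elements $X'(P_t)$ gives $X'(G\setminus H)\preceq X'(S\setminus A)$, except with probability at most $\kappa/(k+1)$. Now use (a). ∎

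The benefit of (b) is that $X'(G\setminus H)$ is independent of the real run.

**Lemma 5.** *Let $D\subseteq A$, where the membership of each selected item in $D$ is decided before its size is seen. For any $f:M\to[0,1]$,*
$$\Pr\Big[\sum_{i\in D}f(X_i)\ge1\Big]\le3\,\mathbf E\Big[\min\Big\{1,\sum_{i\in D}f(X_i')\Big\}\Big].$$

*Proof.* Call the expectation on the right $\mu$. List $D$ in order of selection. Let $T$ be the shortest prefix on which $\sum f(X_i')$ reaches 1, or all of $D$ if there is none. The event $i\in T$ is independent of $(X_i,X'_i)$, so
$$\mathbf E\sum_{i\in T}f(X_i)=\mathbf E\sum_{i\in T}f(X_i')\le2\mu.$$
The inequality holds because the last sum is always below 2. Also $\Pr[T\ne D]\le\mu$. Markov's inequality finishes the proof. ∎

## 3 Stochastic Covering with vector sizes

In a vector class, an ordinary demand vector already gives a gap proportional to the breadth.

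**Lemma 6.** *Every vector class has an instance with a demand goal, additive costs and adaptivity gap at least $\kappa/16$.*

*Proof.* Take irredundant $u_1,\dots,u_\kappa$. For each $i$ there is a coordinate $j_i$ with
$$o_i:=\sum_{l\ne i}u_l(j_i)<\min\{u_i(j_i),b_{j_i}\}.$$
Keep each index independently with probability $1/4$. Given that $i$ is kept, the other kept vectors contribute at most $o_i/2$ to coordinate $j_i$ with probability at least $1/2$. So there is a set $I$ of at least $\kappa/8$ indices such that $h_i=\sum_{l\in I\setminus\{i\}}u_l$ satisfies $2h_i(j_i)\le o_i$ for all $i\in I$.

Let $K$ have demand $\min\{b,\sum_{l\in I}u_l\}$, taken by coordinates. Then $h_i+u_i\in K$ and $h_i+h_i\notin K$. Thus $\kappa(K)\ge|I|$, and Lemma 1 applies. ∎

For the upper bound we cannot take a union bound over coordinates. Instead we measure each item in its worst coordinate.

**Definition 5.** *The truncated size of $v$ relative to $w$ is*
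$$s(v\mid w)=\min\Big\{1,\ \sup_{j:\,w(j)<b_j}\frac{v(j)}{w(j)}\Big\},$$
*where $0/0=0$, $a/0=\infty$ for $a>0$, and $\sup\emptyset=0$.*

This quantity does not increase when $w$ increases. Moreover,
$$\sum_is(v_i\mid w)<1\quad\Longrightarrow\quad\sum_iv_i\preceq w.\tag{2}$$

**Lemma 7.** *Let finitely many vectors $v_i\in M$ be divided into groups $Q_0,\dots,Q_k$. Let $w_t$ be the sum of the vectors outside $Q_t$. Then*
$$\sum_{t=0}^k\min\Big\{1,\sum_{i\in Q_t}s(v_i\mid w_t)\Big\}\le8\kappa.$$

*Proof.* Consider only indices of positive truncated size. Choose numbers $0<p_i<s(v_i\mid w_t)$ for $i\in Q_t$, with $\sum_{i\in Q_t}p_i\le1$. Their total can be arbitrarily close to the left-hand side, so it is enough to show $\sum_ip_i\le8\kappa$.

Put $\lambda_i=\lceil1/p_i\rceil\le2/p_i$ and $u_i=\lambda_iv_i\in M$. For $i\in Q_t$, there is a coordinate $j_i$ with
$$w_t(j_i)<\min\{u_i(j_i),b_{j_i}\}.$$
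Independently from each group, choose at most one index, taking $i$ with probability $1/(2\lambda_i)$. Call a chosen $i\in Q_t$ *good* if the other chosen vectors $u_l$ sum to at most $w_t(j_i)$ in coordinate $j_i$.

Given that $i$ is chosen, this sum has expectation at most $w_t(j_i)/2$. So $i$ is good with conditional probability at least $1/2$. The good vectors are always irredundant. Hence
$$\kappa\ge\sum_i\frac1{4\lambda_i}\ge\frac18\sum_ip_i.\qquad∎$$

**Theorem 1.** *In a vector class of breadth $\kappa$, the union $S$ of $2k$ rehearsals of any policy satisfies*
$$\Pr[X(A)\not\preceq X(S)]\le\frac{25\kappa}{k+1}.$$
*For any items and any monotone subadditive cost, one random ordering has expected cost at most $1600\kappa\cdot ADAPT$ for every goal that respects the order. The worst-case adaptivity gap of the class is between $\kappa/16$ and $1600\kappa$.*

*Proof.* Write $S=H\cup G$, each part a union of $k$ rehearsals, and let $w=X'(G\setminus H)$. Condition on the rehearsals and on $X'_i$ for $i\in S$. Apply (2), and then Lemma 5 with $D=A\setminus S$ and $f=s(\cdot\mid w)$. After averaging,
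$$\Pr[X(A\setminus S)\not\preceq w]\le3\,\mathbf E\Big[\min\Big\{1,\sum_{i\in A\setminus S}s(X_i'\mid w)\Big\}\Big].\tag{3}$$

To bound the expectation, condition instead on $H$ and all of $X'$. Number the real run 0 and the rehearsals forming $G$ as $1,\dots,k$. These runs are independent and identically distributed. Let $Q_t$ consist of the items outside $H$ selected in run $t$ and in no other of these runs. Then
$$Q_0=A\setminus S,\qquad w\ge X'(Q_1)+\dots+X'(Q_k).$$
The expression inside the expectation in (3) is therefore at most the term $t=0$ of Lemma 7, applied to the vectors $X'_i$. By symmetry, its expectation is at most $8\kappa/(k+1)$. Lemma 4(b) now gives the first claim.

Taking $k=100\kappa$ and applying Lemmas 3 and 2 gives the ordering. For a fixed goal, some deterministic ordering is at least as good. The lower bound is Lemma 6. ∎

**Corollary 1.** *Under monotone subadditive costs, the worst-case adaptivity gap is:*

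1. *$\Theta(d)$ for sizes in $\mathbb R_+^d$ and coordinatewise monotone goals, and $O(r)$ if the sizes lie in an $r$-dimensional subspace;*
2. *$\Theta(d)$ for $d\times d$ positive semidefinite sizes and goals monotone in the semidefinite order;*
3. *$\Theta(p)$ for sizes that add undirected edge capacities on $p\ge2$ vertices and goals monotone in the cut capacities;*
4. *$\Theta(\log t)$ for sizes that are finite multisets of positive integers and goals monotone in the $t\ge2$ largest values collected.*

*Proof.* We bound the breadth in each case. The first three classes are uncapped.

1. Irredundant vectors, restricted to their witnessing coordinates, form a strictly diagonally dominant matrix. They are therefore linearly independent. The unit vectors are irredundant.

2. Use the coordinates $z^Tvz$ for $z\in\mathbb Q^d$. Given matrices $v_i$ with sum $w$, put $\tau_i=\operatorname{tr}(w^+v_i)$, where $w^+$ is the pseudoinverse. Then $v_i\preceq\tau_iw$ and $\sum_i\tau_i\le d$. If $\tau_i\le1/2$, then $v_i\preceq w-v_i$. Thus $\kappa<2d$, and diagonal matrices give $\kappa\ge d$.

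3. Use one coordinate per cut. Cut capacities are values of the Laplacian quadratic form, so part 2 gives $\kappa<2p$. The edges of a star give $\kappa\ge p-1$.

4. Let $v(j)$ count the values that are at least $j$, and set all caps to $t$. Number an irredundant family so that its witnessing coordinates satisfy $j_1\ge\dots\ge j_k$. Put $a_i=u_i(j_i)$. The vectors are nonincreasing, so $\sum_{l<i}a_l<\min\{a_i,t\}$. This gives $a_i\ge2^{i-1}$ and $2^{k-1}\le t$. Conversely, if $2^{k-1}\le t$, let $u_i$ consist of $2^{i-1}$ copies of $k+1-i$. This family is irredundant, so $\kappa=\lfloor\log_2t\rfloor+1$. ∎

For set systems we can determine the gap of each goal separately. Let $E$ be finite, and let $K$ be a goal in $(2^E,\cup)$. A *minimal cut* is the complement of a maximal infeasible subset of $E$.

**Corollary 2.** *The worst-case adaptivity gap of such a goal $K$ is between $(\kappa(K)+1)/2$ and $1600\,\kappa(K)$. Moreover, $\kappa(K)$ is the largest $k$ for which there are elements $e_1,\dots,e_k$ and minimal cuts $C_1,\dots,C_k$ with $e_l\in C_i$ exactly when $l=i$.*

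*Proof.* Use one coordinate with cap 1 for each minimal cut. Map a set $U$ to the $0/1$ vector of the cuts it meets, and take the class these vectors generate. After capping, sums correspond to unions, and $K$ becomes the demand $\mathbf 1$.

We check that the order of this class is $\preceq_K$. Suppose every maximal infeasible set containing $U'$ also contains $U$. If $Z\cup U'$ is infeasible, extend it to a maximal infeasible set; this shows that $Z\cup U$ is infeasible. Conversely, suppose $U\preceq_KU'$ and $F\supseteq U'$ is maximal infeasible. Then $F\cup U$ is infeasible, so $U\subseteq F$.

Theorem 1 and Lemma 1 now give the bounds. Finally, sets $U_1,\dots,U_k$ are irredundant exactly when each $U_i$ meets a minimal cut $C_i$ that the others miss. In that case we may replace $U_i$ by one element of $U_i\cap C_i$. ∎

For example, let $K=\{U:f(U)=f(E)\}$, where $f$ is nonnegative, integer, monotone and submodular, with $f(E)=Q$. Each $e_i$ has positive marginal value on $E\setminus C_i$, and hence on $\{e_1,\dots,e_{i-1}\}$. So $\kappa(K)\le Q$, and the gap is $O(Q)$ for every monotone subadditive cost.

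## 4 Arbitrary monotone goals

A general monoid has no ratios with which to define truncated sizes. We instead match each item of the real run to its own block of rehearsed items. Each round halves a bound on the number of unmatched items.

**Theorem 2.** *Consider $n$ items with sizes in a commutative monoid carrying an order of breadth $\kappa$, and any monotone subadditive cost. Put $R=\lceil\log_2(n+1)\rceil$. One random ordering has expected cost at most $448\kappa R^2\cdot ADAPT$ for every goal that respects the order. In particular, for $n>\kappa(K)$, the worst-case gap of a goal $K$ with at most $n$ items is between $(\kappa(K)+1)/2$ and $448\,\kappa(K)R^2$.*

*Proof.* Take independent groups $0,1,\dots,R$, each of $k$ rehearsals of a given policy. Let $S_r$ be the union of groups $0,\dots,r$. Put $H=S_0$ and $S=S_R$, and let $G$ be the union of groups $1,\dots,R$.

The *transcript* of a run is its sequence of entries (item, observed size). For $r=0,\dots,R$ we define a rule that calls some entries of any transcript *$r$-unmatched*. The rule depends only on groups $0,\dots,r$ and on $X_i'$ for $i\in S_r$. It classifies an entry without looking at later entries.

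All entries are 0-unmatched. Given rule $r-1$, define the following.

- The *level* of an entry in round $r$ is one plus the number of earlier $(r-1)$-unmatched entries. It is known before the entry's size is seen.
- $W_{r,p}$ is the set of items outside $S_{r-1}$ that occur in exactly one rehearsal of group $r$ and have level $p$ there.
- An entry $(i,x)$ of level $p$ is $r$-unmatched if it is $(r-1)$-unmatched, $i\notin S_r$, and $x\not\preceq X'(W_{r,p})$.

The sets $W_{r,p}$ are disjoint subsets of $G\setminus H$. In round $r$, each level contains at most one $(r-1)$-unmatched entry.

Suppose the real run has no $R$-unmatched entry. Then every $i\in A\setminus S$ satisfies $X_i\preceq X'(W_{r,p})$ for some pair $(r,p)$, and different items use different pairs. Adding these relations gives
$$X(A\setminus S)\preceq X'(G\setminus H).\tag{4}$$

Fix $r$ and $p$. We claim that the real run has an $r$-unmatched entry of level $p$ in round $r$ with probability at most $3\kappa/(k+1)$. Let $D$ be the set of its items that have this level and lie outside $S_r$. Condition on groups $0,\dots,r$ and on $X_i'$ for $i\in S_r$. Apply Lemma 5 to the indicator of $x\not\preceq X'(W_{r,p})$. Since $X'_i\preceq X'(D)$ for $i\in D$, the probability in question is at most
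$$3\Pr[X'(D)\not\preceq X'(W_{r,p})].$$

Now condition instead on groups $0,\dots,r-1$ and all of $X'$. This fixes the rule that assigns levels. The real transcript, numbered 0, and the $k$ transcripts of group $r$ are independent and identically distributed. Let $P_t$ consist of the items outside $S_{r-1}$ that have level $p$ in transcript $t$ and occur in none of the other $k$ transcripts. Then $P_0=D$, and $P_1,\dots,P_k$ are disjoint subsets of $W_{r,p}$. Inequality (1) proves the claim.

Let $N_r$ count the $r$-unmatched entries of the real run. We have $N_0\le n<2^R$. If $N_{r-1}<2^{R-r+1}$, all $r$-unmatched entries have level below $2^{R-r+1}$ in round $r$. The claim and Markov's inequality give
$$\Pr\big[N_{r-1}<2^{R-r+1},\ N_r\ge2^{R-r}\big]\le\frac{6\kappa}{k+1}.$$
So $N_R=0$, and (4) holds, except with probability at most $6R\kappa/(k+1)$. By Lemma 4(b),
$$\Pr[X(A)\not\preceq X(S)]\le\frac{(6R+1)\kappa}{k+1}.$$

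For $k=28R\kappa$ this is at most $1/4$, and we have used $(R+1)k\le56\kappa R^2$ rehearsals. Lemmas 3 and 2 give the ordering. The last statement follows by using the order $\preceq_K$ and Lemma 1. ∎

## 5 Efficient non-adaptive policies

The minimax step in Lemma 3 does not give an efficient algorithm. In this section we supply one for uncapped vector classes and additive costs $c(S)=\sum_{i\in S}c_i$. It rests on a bound that is linear in the policy's selection probabilities.

**Lemma 8.** *In an uncapped class, let $H$ and $L$ be disjoint fixed sets of items. Every policy satisfies*
$$\Pr[X(A)\not\preceq X(H\cup L)]\le\sum_{i\notin H}\Pr[i\in A]\ \mathbf E\big[s(X_i\mid X(L\setminus\{i\}))\big].$$

*Proof.* Put $S=H\cup L$ and $w=X'(L)$, and let
$$Z=\sum_{i\in A\setminus S}s(X_i\mid w)+\sum_{i\in A\cap L}s(X_i'\mid w).$$
If $Z<1$, then (2) gives $X(A\setminus S)+X'(A\cap L)\le X'(L)$. There are no caps, so we can subtract and obtain $X(A\setminus S)\le X'(S\setminus A)$. By Lemma 4(a), the failure probability is at most $\mathbf E[Z]$.

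The event $i\in A$ is independent of $(X_i,X')$, and $w\ge X'(L\setminus\{i\})$. So $\mathbf E[Z]$ is at most the stated sum. ∎

A *score of total $\sigma$* is a function $\hat s$ with $s\le\hat s\le1$ such that every finite family in $M$ satisfies
$$\sum_i\hat s\Big(v_i\,\Big|\,\sum_{l\ne i}v_l\Big)\le\sigma.$$
By Lemma 7 with singleton groups, $s$ itself is a score of total $8\kappa$. It is easy to evaluate when the coordinates are listed explicitly. For positive semidefinite matrices, the proof of Corollary 1 shows that $\min\{1,2\operatorname{tr}((v+w)^+v)\}$ is a score of total $2d$.

**Theorem 3.** *Consider an uncapped vector class with additive costs. Given sample access to the sizes and a score of known total $\sigma$, one can construct a random ordering of expected cost at most $8(12\sigma+1)\cdot ADAPT$ for every goal that respects the order. The number of samples, score evaluations and arithmetic operations on numbers and sizes is polynomial in $n$ and the encoding length of the costs.*

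*Proof.* The construction in Lemma 2 has polynomially many batches, so it suffices to dominate a budget $B$ on a set $N$. Include all items of $N$ with $c_i\le B/n$, at total cost at most $B$. A policy of budget $B$ never uses an item with $c_i>B$. Let $I$ be the set of the remaining items, and assume it is nonempty.

We use multiplicative weights [2]. Put $m=12\sigma$ and $T=\lceil12n\ln(2n)\rceil$, and give each item of $I$ weight 1. For $t=1,\dots,T$:

1. Let $p_i$ be the normalized weights, and put $y_i=mp_iB/c_i$.
2. Put $H_t=\{i\in I:y_i\ge1\}$. Include each other $i\in I$ in $L_t$ independently with probability $y_i$.
3. Draw fresh sizes $X^t$. Put $g_i^t=0$ for $i\in H_t$, and otherwise
$$g_i^t=\frac B{c_i}\,\hat s\big(X_i^t\mid X^t(L_t\setminus\{i\})\big)\in[0,n].$$
4. Multiply the weight of $i$ by $1+g_i^t/n$.

Output the cheap items together with $H_t\cup L_t$, for a uniformly random $t$. Since $\sum_ic_iy_i=mB$, the expected cost is at most $(m+1)B$.

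Given the earlier iterations, the event $i\in L_t$ is independent of $L_t\setminus\{i\}$ and $X^t$. So, under this conditioning,
$$\mathbf E\sum_ip_ig_i^t=\frac1m\,\mathbf E\sum_{i\in L_t}\hat s\big(X_i^t\mid X^t(L_t\setminus\{i\})\big)\le\frac1{12}.$$
The expected total weight at the end is therefore at most $ne^{T/(12n)}$. Since $1+z\ge2^z$ on $[0,1]$, the final weight of $i$ is at least $2^{\sum_tg_i^t/n}$. Jensen's inequality gives
$$\bar g_i:=\frac1T\sum_t\mathbf E[g_i^t]\le\frac1{\ln2}\Big(\frac1{12}+\frac{n\ln n}T\Big)<\frac14.$$

Apply Lemma 8, with the cheap items added to $H_t$. Against any policy of budget $B$, the output fails with probability at most
$$\sum_{i\in I}\Pr[i\in A]\,\frac{c_i}B\,\bar g_i\le\frac14.$$
Thus Lemma 2 applies with $\beta=12\sigma+1$. ∎

This algorithm never looks at the goal. A standard hidden-set argument shows that access to a membership oracle for the goal would help little in the worst case.

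**Lemma 9.** *For any order of breadth $\kappa$, consider algorithms that make at most $q\ge1$ membership queries to a goal respecting the order and then output an ordering. Their approximation factor is $\Omega(\kappa/\log(q+1))$, even for $\kappa$ deterministic items of unit cost.*

*Proof.* Use irredundant sizes $u_1,\dots,u_\kappa$, and let $F(x)=\{i:u_i\preceq x\}$. Then $F(\sum_{i\in S}u_i)=S$. Put $r=\lceil\log_2(2q+2)\rceil$; we may assume $r\le\kappa$. For a uniformly random $r$-set $P$, take the goal
$$\{x:\ |F(x)|>\kappa/2\ \text{ or }\ F(x)\supseteq P\}.$$
Its optimum is at most $r$.

Fix the algorithm's coins, and answer its queries using only the first condition. Any set of at most $\kappa/2$ indices contains $P$ with probability at most $2^{-r}$. So with probability at least $1/2$, all answers are correct and the first $\lfloor\kappa/2\rfloor$ items of the output are infeasible. The expected cost is therefore at least $\kappa/4$. ∎

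## 6 Concluding remarks

Goemans and Vondrák asked how deterministic approximability, the adaptivity gap and stochastic approximability are related. Our results show that the gap is governed by breadth, which is a structural parameter. For a particular goal, such as Set Cover, approximation can be much easier than the gap suggests. For goals given by an oracle, the connection returns. With additive costs and sizes in $\mathbb R_+^d$ or the $d\times d$ semidefinite cone, all three quantities lie between $\Omega(d/\log d)$ and $O(d)$.

Two questions remain open. We do not know whether the factor $\log^2n$ in Theorem 2 can be removed. Also, our bounds for subadditive costs and for capped classes prove only that a good ordering exists. It would be interesting to find one efficiently, in particular for routing costs.
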